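# Perpetual Orbits and a Sharp Horizon Threshold for Convergence in Decentralized Contingency MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized contingency MPC enforces progress through a decrease constraint on the cost of a backup plan. For the safe-set scheme of Studt and Schildbach, convergence to an equilibrium is known only if the selected terminal equilibrium is eventually constant. This paper examines how far that hypothesis can be removed. Let $N_c$ be the contingency horizon, and suppose that an agent can move directly to a nearby rest point in $\nu$ steps. For every $\nu\ge2$, a linear agent with quadratic costs and convex constraints is constructed that circles its reference forever when $N_c=\nu$. This happens from an open set of initial states, in an empty plane, and with unique optimizers. With non-quadratic nominal costs, the distance traveled in $T$ steps can have order $T^\psi$ for any $\psi\in(0,1/2)$, and the exponent $1/2$ is optimal for quadratic contingency costs. For $N_c\ge\nu+1$, the hypothesis is unnecessary. Under regularity assumptions and global optimality, each agent converges for every nominal cost, provided that its free space is convex or is planar with polygonal and circular obstacles. The geometric restriction cannot simply be dropped. In three dimensions, one spherical obstacle permits non-convergence at every $N_c\ge4$, for a suitable nominal cost and choice of minimizers.

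**Keywords:** Decentralized MPC; Contingency MPC; Lyapunov constraint; Convergence; Counterexample; Safe sets; Plug-and-play

## 1 Introduction

Contingency Model Predictive Control (MPC) assigns performance to a nominal plan and guarantees to a backup plan. This division is most useful if the guarantees hold regardless of the nominal cost. Recursive feasibility and collision avoidance have this property. The question studied here is whether convergence has it as well.

### 1.1 Literature overview

*Contingency MPC without communication*

Contingency MPC couples two plans through a shared first input [3]. Schildbach [4] applied it to swarms without communication. Studt and Schildbach [1] treated nonlinear agents by means of disjoint safe sets, a freeze-or-shift (FoS) update, and a decrease constraint on the contingency cost. They prove that the distance between the state and the currently selected terminal equilibrium tends to zero. Convergence of the state is deduced if that equilibrium is eventually constant [1, Corollary 2]. The remaining case is left open [1, Remark 4]. Their later scheme for limited sensing [2] changes the safe-set update and inherits the same convergence argument.

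*Decrease constraints and artificial equilibria*

Soloperto, Mesbah and Allgöwer [5] showed that a two-trajectory scheme can miss its setpoint if no decrease constraint is imposed. They establish convergence properties by combining such a constraint with an offset cost on the backup equilibrium. Their safe set contains all admissible points within a fixed distance of the current state-input pair, and their equilibria keep a fixed distance from its boundary. A frozen safe set has neither property. Saccani et al. [6] use a decrease constraint for multiple agents. Their analysis distinguishes two cases, in both of which the best reachable equilibrium is eventually constant.

The positive result below uses a device from [5] and from MPC for tracking [7]. A small displacement of the artificial equilibrium yields a first-order gain at a higher-order cost.

*Descent without convergence*

Smooth gradient flows can spiral towards a circle [9]. For analytic costs, descent methods satisfying a strong descent condition cannot do so [8]. One might therefore expect quadratic MPC data to exclude such behavior. The main example shows that they do not.

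### 1.2 Contributions

- **C1** A linear-quadratic instance of [1] and [2] whose position accumulates on an entire circle (Theorem 1). The basic case is a planar double integrator with $N_c=2$. The contingency weights may be any positive scalars. The nominal weights are non-diagonal and rotation invariant.
- **C2** The optimal exponent $1/2$ for the distance that an agent can travel under a quadratic decrease constraint (Theorem 2).
- **C3** Convergence of the unmodified scheme of [1] for regular agents and arbitrary nominal costs, given one spare step in the horizon, global minimizers, and convex or piecewise circular planar free space (Theorem 3). The horizon condition is sharp for every $\nu\ge2$. In convex free space, an agent that misses its reference blocks plug-and-play admission forever.
- **C4** A three-dimensional example in which a frozen safe set and one spherical obstacle permit non-convergence at every $N_c\ge4$, for a tailored nominal cost and choice of minimizers (Theorem 4).

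## 2 Preliminaries and problem statement

### 2.1 Notation

The closed Euclidean ball with center $c$ and radius $R$ is $\mathbb B(c,R)$. The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$ and inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. The relation $a_t\sim b_t$ means $a_t/b_t\to1$. The relation $a_t\asymp b_t$ means that the ratio stays between two positive constants. The agent index is omitted.

### 2.2 The scheme

An agent has continuous dynamics $x^+=f(x,u)$, position $p=Cx\in\mathbb R^{n_p}$, and body radius $r$. The workspace and the static obstacles confine $p$ to a closed *free space* $F$, which contains the reference position $p^{\rm ref}$. The remaining constraints are $x\in\mathcal X$ and $u\in\mathcal U$.

Each state generates a safe set $\Gamma(x)=\mathbb B(c(x),R(x))$. The body lies in this set exactly when the position lies in $G(x):=\mathbb B(c(x),R(x)-r)$. Likewise, $P(t)$ denotes the active safe set with its radius reduced by $r$.

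At time $t$, the agent solves the finite-horizon optimal control problem (FHOCP) of [1]:

$$
\begin{aligned}
\min\quad&J^{\rm n}_t+\gamma V^{\rm c}(\bar x)&&\text{(1a)}\\
\text{s.t.}\quad&x_0=x(t),\quad u_0=u_0^{\rm n},\quad x_{k+1}=f(x_k,u_k)\in\mathcal X,\quad u_k\in\mathcal U,&&\text{(1b)}\\
&x_{N_c}=\bar x=f(\bar x,\bar u),\quad\bar u\in\mathcal U,&&\text{(1c)}\\
&Cx_k\in F\cap P(t),\qquad 0\le k\le N_c,&&\text{(1d)}\\
&Cx_l\in G(x_k),\qquad 0\le k\le l\le N_c,&&\text{(1e)}\\
&J^{\rm c}:=\textstyle\sum_{k=0}^{N_c-1}\ell^{\rm c}(x_k-\bar x,u_k-\bar u)+V^{\rm c}(\bar x)\le\hat J(t).&&\text{(1f)}
\end{aligned}
$$

Here $\gamma>0$, and $(x_k,u_k)$ is the contingency plan. The nominal plan has its own horizon $N_n$, dynamics and constraints, and its first input is $u^{\rm n}_0$. Its cost $J^{\rm n}_t$ does not involve the contingency variables. It may depend on time and on the other agents, for instance through soft collision constraints.

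The shared input is applied. With $e(t):=(x(t)-\bar x(t),u(t)-\bar u(t))$, the bound is updated by

$$\hat J(t+1)=J^{\rm c}(t)-\ell^{\rm c}(e(t)).\tag{2}$$

If the newly generated safe sets of all agents are pairwise disjoint, all agents *shift*, that is, $P(t+1)=G(x(t+1))$. This is a *common shift*, and [1] admits new agents only after such an event. Otherwise, an agent shifts exactly when its generated set meets neither the generated nor the active set of another agent. All other agents *freeze*, that is, $P(t+1)=P(t)$.

A *run* is an infinite closed-loop evolution with $\hat J(0)<\infty$ in which a global minimizer of (1) is selected at every step.

### 2.3 Assumptions

**Assumption 1 (Regular agent).**

1. For each $q\in F$, there is exactly one admissible equilibrium pair $(\sigma_x(q),\sigma_u(q))$ with position $q$. It is locally Lipschitz in $q$ and lies in $\operatorname{int}\mathcal X\times\operatorname{int}\mathcal U$. Moreover, $V^{\rm c}(\sigma_x(q))=\|q-p^{\rm ref}\|^2$.
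2. The cost $\ell^{\rm c}$ is continuous, is bounded below by a $\mathcal K_\infty$ function of $\|e\|$, and satisfies $\ell^{\rm c}(e)=o(\|e\|)$ as $e\to0$.
3. The maps $c$ and $R$ are continuous, and $Cx\in\operatorname{int}G(x)$ for all $x\in\mathcal X$. The initial active safe set is generated by a state with position in $F$.

From (1f) and (2),

$$0\le V^{\rm c}(\bar x(t))\le\hat J(t+1)\le\hat J(t)-\ell^{\rm c}(e(t)).\tag{3}$$

Hence $\sum_t\ell^{\rm c}(e(t))<\infty$ and $e(t)\to0$, as in [1, Proposition 1]. Under Assumption 1, the run is also bounded. The problem is to decide whether $x(t)$ converges.

**Definition 1 (Direct transfers).** An agent has *direct $\nu$-step transfers* if, for each $q\in F$ and each unit vector $d$, there are $\theta_1,\dots,\theta_\nu>0$ with the following property. For all small $s>0$ with $q+sd\in F$, every state near $\sigma_x(q)$ can be steered to $\sigma_x(q+sd)$ by $\nu$ inputs that depend continuously on that state. For the initial state $\sigma_x(q)$, the transfer satisfies, as $s\to0$,

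$$x_k=\sigma_x(q)+O(s),\quad u_{k-1}=\sigma_u(q)+O(s),\quad Cx_k=q+\theta_ksd+o(s),\qquad 1\le k\le\nu.$$

The double integrator with drag simulated in [1] has direct two-step transfers. With sampling time $T_s$, choose the inputs so that the next two velocities are $(q+sd-p)/T_s-v/2$ and $0$. This gives $\theta_1=1/2$ and $\theta_2=1$.

**Assumption 2 (Free space).** The set $F$ is the closure of its interior, and one of the following holds:

- (a) $F$ is convex.
- (b) $n_p=2$, and $\partial F$ is contained in finitely many lines and circles. The open discs bounded by these circles do not meet $F$.

Case (b) covers polygonal workspaces with finitely many polygonal and circular obstacles and no passages or pockets of zero width.

**Definition 2 (Blocked point).** A point $q$ of a closed set $K$ is *free in $K$* if there are a unit vector $d$ and $\eta>0$ such that $\langle q-p^{\rm ref},d\rangle<0$ and

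$$q+sd'\in\operatorname{int}K\qquad\text{whenever }0<s<\eta,\ \|d'-d\|<\eta.$$

Otherwise, $q$ is *blocked in $K$*.

## 3 An orbiting agent

### 3.1 Dynamics and contingency ingredients

Consider a single agent with $F=\mathbb C$, $p^{\rm ref}=0$, $P(0)=G(x(0))$, and

$$p^+=p+v+\tfrac12u,\qquad v^+=v+u,\qquad|v|\le1,\quad|u|\le2.\tag{4}$$

For arbitrary $w_p,w_v,w_u>0$, let

$$\Gamma(x)=\mathbb B\big(p,\,1+\tfrac12|v|+r\big),\qquad\ell^{\rm c}=w_p|p-\bar p|^2+w_v|v|^2+w_u|u|^2,\qquad V^{\rm c}=|\bar p-p^{\rm ref}|^2,\tag{5}$$

where $\bar p=C\bar x$. This is the vehicle of [1, Section 7] with unit sampling time, no drag, and the bounds in (4). The radius in (5) is the one prescribed there, and the horizon rule given there yields $N_c=2$.

This agent corresponds to $\nu=2$. For $\nu\ge3$, append unconstrained states $g_1,\dots,g_{\nu-2}\in\mathbb C$ with $g_1^+=v$ and $g_{j+1}^+=g_j$, and add $\sum_j|g_j|^2$ to $\ell^{\rm c}$. These states vanish $\nu-2$ steps after the vehicle stops. The agent therefore has direct $\nu$-step transfers, and it satisfies Assumptions 1 and 2(a).

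The *braking plan* sets the next velocity and all later velocities to zero.

### 3.2 Nominal objective

Take $N_n=2$, with stage and terminal costs

$$\ell^{\rm n}=\big|p-\tfrac12v+\alpha v\big|^2+|v|^2+|u|^2,\qquad V^{\rm n}=\big|p-\tfrac12v+\mathrm iv\big|^2+|v|^2,\qquad\alpha=-\tfrac78-\gamma-\tfrac{\mathrm i}4.\tag{6}$$

These are positive definite quadratic forms in $(p,v,u)$ and $(p,v)$, respectively.

A variant with a real exponent $m\ge1$ is also needed. It replaces $\alpha$ by $\alpha(|p-\frac12v|)$, where

$$\alpha(\rho)=-\tfrac78-\gamma-\mathrm i\,\frac{1+\varphi(\rho)}{\rho},\qquad\varphi(\rho)=\tfrac14(\rho-4)^m,\qquad4\le\rho\le5.\tag{7}$$

Outside $[4,5]$, the function $\alpha$ is extended continuously by constants. For $m=1$, this reproduces (6).

**Remark 1 (Mechanism).** Just outside the circle $|p|=4$, the objective pushes a resting agent outward and slightly sideways. The decrease constraint forbids outward motion. It permits a sideways step of length $s$ in exchange for an inward step of order $s^2$. Because the nominal plan reaches the speed limit, the sideways push vanishes exactly on the circle. For $m=1$, the resulting steps have order $1/t$, so they are square summable but not summable.

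## 4 System-theoretic analysis

This section first treats the horizon $N_c=\nu$ and then longer horizons. All proofs are given in the Appendix.

**Theorem 1 (Perpetual orbit).** Let $\nu\ge2$, $N_c=\nu$, and $w_p,w_v,w_u,\gamma>0$. Consider the agent (4)–(6), with $\hat J(0)$ equal to the cost of the braking plan. Every FHOCP has a unique solution. There are $\Theta>0$ and a nonempty open set of initial states, containing rest states, from which

$$|p(t)|\to4,\qquad\arg p(t)\sim-\Theta\log t,$$

where the argument is unwrapped. Both $p(t)$ and $\bar p(t)$ accumulate at every point of the limit circle.

The conclusion persists, with a radius near $4$, under all sufficiently small rotation-invariant perturbations of the two quadratic forms in (6). For the unperturbed costs, the same asymptotics hold on a nonempty open set of initial states if $\hat J(0)$ is so large that (1f) is initially redundant.

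For a single agent, the schemes of [1] and [2] coincide, so the theorem applies to both. With $\nu=2$ and the values $w_p=w_v=w_u=\gamma=0.1$ used in [1], the proof gives $\Theta\approx99.3$. Asymptotically, this is about 36 laps for every tenfold increase of $t$.

Let $L(T):=\sum_{t<T}\|p(t+1)-p(t)\|$ be the distance traveled.

**Theorem 2 (Optimal travel exponent).**

- (a) Suppose that Assumption 1 holds, $f$ is locally Lipschitz, and $\ell^{\rm c}$ is a positive definite quadratic form. Then every run satisfies $L(T)=o(\sqrt T)$.
- (b) Let $0<\psi<1/2$. In the setting of Theorem 1, use (7) with $m=(1-\psi)/(1-2\psi)$. Every FHOCP still has a unique solution, and $L(T)\asymp T^\psi$ from a nonempty open set of initial states.

One additional step of contingency horizon excludes this behavior.

**Theorem 3 (Convergence with a spare step).** Let an agent satisfy Assumptions 1 and 2 and have direct $\nu$-step transfers. Let $N_c\ge\nu+1$. Then, in every run, for every nominal cost and every behavior of the other agents, there is $p_\infty\in F$ such that

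$$x(t),\bar x(t)\to\sigma_x(p_\infty),\qquad u(t)\to\sigma_u(p_\infty).$$

Exactly one of the following cases occurs.

- (i) The agent shifts infinitely often, and $p_\infty$ is blocked in $F$. If $F$ is convex, then $p_\infty=p^{\rm ref}$.
- (ii) The agent is eventually frozen with $P(t)=P$, and $p_\infty$ is blocked in $F\cap P$. If $F$ is convex, then $p_\infty$ is the point of $F\cap P$ nearest to $p^{\rm ref}$.

**Corollary 1 (Sharp horizon threshold).** For every $\nu\ge2$, the agent (4)–(6) converges to its reference in every run with $N_c\ge\nu+1$, and it has non-convergent runs with $N_c=\nu$. Hence the horizon condition in Theorem 3 cannot be relaxed for any $\nu\ge2$.

**Corollary 2 (Loss of plug-and-play admission).** Suppose that a permanently active agent satisfies the hypotheses of Theorem 3 with convex $F$ and does not converge to its reference. Then only finitely many common shifts occur. The join protocol of [1] eventually rejects every request, wherever the new agent is located.

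In particular, no soft collision penalty can make such an agent wait indefinitely short of its reference while common shifts continue.

**Remark 2 (Scope of Theorem 3).** The simulation model of [1] has $\nu=2$ and $N_c\ge10$. Theorem 3 covers it, including its drag and soft constraints, in every environment satisfying Assumption 2. The proof also allows feasible solutions whose global optimality gap tends to zero. It does not cover arbitrary local minimizers, nonholonomic vehicles, or the multi-agent safe-set update of [2].

The last result shows that Assumption 2(b) has no direct analogue in space.

**Theorem 4 (Orbit on a frozen safe set).** Let $N_c\ge4$ and $w_p,w_v,w_u,\gamma>0$. Consider two agents (4)–(5) in $\mathbb R^3$, without appended states. There are a spherical obstacle, references, disjoint initial safe sets, a continuous time-invariant nominal cost, and a run in which one agent accumulates on an entire circle. All hypotheses of Theorem 3 other than Assumption 2 hold.

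In contrast to Theorem 1, this run relies on a particular selection among the minimizers of (1).

## 5 Conclusions and outlook

A quadratic decrease constraint does not by itself make contingency MPC converge, even for one linear agent with convex constraints. It limits the distance traveled to $o(\sqrt T)$, and this exponent is optimal. For regular agents with direct transfers, one spare step in the contingency horizon restores convergence under Assumption 2. The shortest horizon that permits braking can therefore be one step too short.

The example of Theorem 1 uses rotational symmetry and a nominal cost that is not designed to be stabilizing. Whether orbits can persist under perturbations that break the symmetry is not settled here. Convergence for nonholonomic agents, and for the multi-agent update of [2], also remains open.

## Appendix

### A. Auxiliary lemmas for the orbiting agent

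Throughout this section, $N_c=\nu$ and the nominal cost is (6) with the variant (7). Put

$$y=p+\tfrac12v,\qquad\chi=\tfrac14w_p+w_v+w_u,\qquad\beta=\tfrac12w_p-w_u,\qquad\kappa=\nu-1+\tfrac54w_p+w_v+2w_u.$$

The point $y$ is where the braking plan stops. Note that

$$|\beta|<\kappa,\qquad\kappa-1+2\beta=\nu-2+\tfrac94w_p+w_v>0.\tag{A.1}$$

**Lemma 1 (Reduced problem).** Let $\hat J(t)$ be the cost of the braking plan. Denote the shared next velocity by $z$ and the second nominal velocity by $z_2$. Then (1) is equivalent to minimizing

$$|z-v|^2+|y+\alpha z|^2+|z|^2+|z_2-z|^2+|y+z+\mathrm iz_2|^2+|z_2|^2+\gamma|y+z|^2,\tag{A.2}$$

with $\alpha=\alpha(|y|)$, subject to $|z|\le1$, $|z_2|\le1$ and

$$\kappa|z|^2+2\langle y+\beta v,z\rangle\le0.\tag{A.3}$$

The minimizer is unique. The successor is $y^+=\bar p=y+z$, $v^+=z$, and $\hat J(t+1)$ is again the cost of the braking plan. The function $E=|y|^2+\chi|v|^2$ satisfies

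$$E^+\le E-w_v|v|^2.\tag{A.4}$$

***Proof:*** At an equilibrium, the velocity and all appended states vanish. Hence (1c) forces $v_2=\dots=v_\nu=0$, and $z$ determines the contingency plan:

$$p_1=y+\tfrac12z,\qquad p_2=\bar p=y+z,\qquad u_0=z-v,\qquad u_1=-z.$$

The input bounds follow from the velocity bounds. So do (1d) and (1e), because $|p_1-p|$ and $|p_2-p|$ are at most $1+|v|/2$, and $|p_2-p_1|\le1/2$.

The quantity $p-v/2$ equals $y$ at the first predicted state and $y+z$ at the second nominal state. This gives (A.2), up to a constant.

For $\nu=2$, the contingency cost is

$$J^{\rm c}(z)=w_p\big|\tfrac12v+z\big|^2+w_v|v|^2+w_u|z-v|^2+\chi|z|^2+|y+z|^2.\tag{A.5}$$

The appended states add $(\nu-2)|z|^2$ and a term independent of $z$. Expanding $J^{\rm c}(z)\le J^{\rm c}(0)$ gives (A.3). It also shows that the right-hand side of (A.5) is at most its value $E$ at $z=0$, which yields (A.4).

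The objective is strictly convex, and the feasible set is compact, convex and contains $(0,0)$. Finally, (2) is the cost of the shifted plan, which is the braking plan of the successor. $\square$

The reduced problem is rotation invariant. Let $Z(\rho,\omega)$ be its optimal $z$ for $y=\rho>0$ and $v=\omega$.

**Lemma 2 (Local control law).** Let $\rho_*=4$. There are $b>0$ and a real-linear map $\Lambda:\mathbb C\to\mathrm i\mathbb R$ with $\|\Lambda\|<1$ such that the following holds. For $(\rho,\omega)$ near $(\rho_*,0)$ with $\rho>\rho_*$, constraint (A.3) is active and

$$Z(\rho,\omega)=\Lambda\omega-\mathrm ib\,\varphi(\rho)+O\big((\rho-\rho_*+|\omega|)(\varphi(\rho)+|\omega|)\big).\tag{A.6}$$

For small rotation-invariant perturbations of the quadratic forms (6), the same holds with some $\rho_*$ near $4$ and $\varphi(\rho)=(\rho-\rho_*)/4$.

***Proof:*** **Elimination of $z_2$.** Put $s=y+(1-\mathrm i)z$. The terms of (A.2) that depend on $z_2$ sum to $3|z_2|^2-2\langle z_2,\mathrm is\rangle$. For $|s|>3$, their minimum over $|z_2|\le1$ is $3-2|s|$. Near $y=4$, $z=0$, the partially minimized objective is therefore, up to a constant,

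$$\Phi(z)=|z-v|^2+|y+\alpha z|^2+2|z|^2+(1+\gamma)|y+z|^2-2|s|.$$

By (7), $(\bar\alpha+1+\gamma)\rho=\rho/8+\mathrm i(1+\varphi)$. With $A=4+\gamma+|\alpha|^2$, $y=\rho$ and $v=\omega$, it follows that

$$\tfrac12\nabla\Phi=Az-\omega+\tfrac\rho8+\mathrm i(1+\varphi)-(1+\mathrm i)\frac s{|s|}.\tag{A.7}$$

**Optimality conditions.** Consider the equations

$$\tfrac12\nabla\Phi+\lambda(\kappa z+\rho+\beta\omega)=0,\qquad\kappa|z|^2+2\langle\rho+\beta\omega,z\rangle=0.\tag{A.8}$$

Regard $(\rho,\varphi,\omega)$ as independent parameters, so that the equations are smooth. For $\varphi=\omega=0$ and every $\rho$ near $4$, they are solved by $z=0$, $\lambda=1/\rho-1/8$.

Linearize at $\rho=4$, where $\lambda=1/8$. The second equation gives $\delta z=\mathrm i\xi$ with $\xi$ real. The variation of $s/|s|$ is then $\mathrm i\xi/4$. The imaginary part of the first equation becomes

$$D\xi=\big(1-\tfrac\beta8\big)\operatorname{Im}\delta\omega-\delta\varphi,\qquad D:=A-\tfrac14+\tfrac\kappa8.$$

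The real part determines $\delta\lambda$, whose coefficient is $4$. Hence the Jacobian with respect to $(z,\lambda)$ is invertible.

The implicit function theorem gives a smooth local solution with $\lambda>0$, $|z|<1$ and $|s|>3$. By convexity, it is the global minimizer. Its component $z$ vanishes whenever $\varphi=\omega=0$. Taylor expansion in $(\varphi,\omega)$, together with $\varphi(\rho)\le\rho-4$, yields (A.6) with

$$b=\frac1D,\qquad\Lambda\omega=\mathrm i\mu\operatorname{Im}\omega,\qquad\mu=\frac{1-\beta/8}{D}.$$

Since $A>4$ and $|\beta|<\kappa$, one has $|\mu|<1$.

**Perturbed weights.** Rotation-invariant real quadratic forms are Hermitian forms. A small perturbation preserves strict convexity and does not affect (A.3). The terms in $z_2$ become $a|z_2|^2-2\langle z_2,s'\rangle$, with $a$ near $3$ and $s'$ a linear function of $(y,z)$ close to $\mathrm is$. Thus $\Phi$ remains smooth, jointly in its variables and the weights.

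At $z=\omega=0$, the function $\frac12\nabla\Phi$ of $\rho$ is $C^1$-close to $\rho/8-1+\mathrm i(\rho/4-1)$. Its imaginary part therefore has a zero $\rho_*$ near $4$, where its real part is negative. So (A.8) has a solution at $(\rho_*,0)$ with $z=0$ and $\lambda$ near $1/8$.

The implicit function theorem applies there, and the derivative of $Z$ is close to the unperturbed one. It takes values in $\mathrm i\mathbb R$, by the linearized constraint. Taylor expansion in $(\rho,\omega)$ gives (A.6). $\square$

**Lemma 3 (Slow rotation).** In either setting of Lemma 2, let $\varepsilon>0$ be sufficiently small. Suppose that $\hat J(0)$ is the cost of the braking plan and that the initial state satisfies

$$|y|>\rho_*,\qquad E<(\rho_*+\varepsilon)^2,\qquad|v|<\varphi(|y|).\tag{A.9}$$

Then $|y(t)|\to\rho_*$ and $v(t)\to0$. For a constant $c_2>0$ independent of the initial state,

$$|p(t+1)-p(t)|\sim c_2\,t^{-m/(2m-1)},\qquad\arg\frac{y(t+1)}{y(t)}\sim-\frac{c_2}{\rho_*}\,t^{-m/(2m-1)}.\tag{A.10}$$

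***Proof:*** Define

$$\rho_t=|y(t)|,\quad h_t=\rho_t-\rho_*,\quad\varphi_t=\tfrac14h_t^m,\quad\omega_t=\frac{\rho_t\,v(t)}{y(t)},\quad Z_t=Z(\rho_t,\omega_t),\quad\zeta_t=\frac{\omega_t}{\varphi_t}.$$

Rotation invariance gives

$$\frac{y(t+1)}{y(t)}=1+\frac{Z_t}{\rho_t},\qquad\omega_{t+1}=Z_t\,\frac{|\rho_t+Z_t|}{\rho_t+Z_t}.\tag{A.11}$$

**Invariance.** Let $C_0=(b+1)/(1-\|\Lambda\|)$. The claim is that $0<h_t<\varepsilon$ and $|\zeta_t|\le C_0$ for all $t$. This holds at $t=0$. Assume that it holds at time $t$. The implied constants below do not depend on $t$ or on small $\varepsilon$.

By (A.6),

$$Z_t=\varphi_t\big(\Lambda\zeta_t-\mathrm ib+O(h_t)\big).\tag{A.12}$$

Since (A.3) is active,

$$\rho_{t+1}^2-\rho_t^2=-(\kappa-1)|Z_t|^2-2\beta\langle\omega_t,Z_t\rangle=O(\varphi_t^2).\tag{A.13}$$

Hence $h_{t+1}=h_t(1+O(h_t))>0$ and $\varphi_{t+1}=\varphi_t(1+O(h_t))$. Combining this with (A.11) and (A.12) gives

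$$\zeta_{t+1}=\Lambda\zeta_t-\mathrm ib+O(h_t).\tag{A.14}$$

For small $\varepsilon$, it follows that $|\zeta_{t+1}|\le\|\Lambda\|C_0+b+1=C_0$. Also, (A.4) and (A.9) give $h_{t+1}<\varepsilon$. This completes the induction.

**Limits.** Summing (A.4) gives $v(t)\to0$, so $\omega_t\to0$ and $Z_t\to0$. For small $\varepsilon$, (A.12) implies $|Z_t-\Lambda\omega_t|\ge b\varphi_t/2$. Thus $h_t\to0$.

The map $\Lambda$ acts on $\mathrm i\mathbb R$ as multiplication by some $\mu\in(-1,1)$. Recursion (A.14) is a contraction with a vanishing perturbation. Therefore

$$\zeta_t\to-\mathrm ik,\qquad Z_t/\varphi_t\to-\mathrm ik,\qquad k:=\frac b{1-\mu}>0.$$

**Rates.** Substitution in (A.13) yields

$$h_{t+1}=h_t-(c_1+o(1))h_t^{2m},\qquad c_1=\frac{(\kappa-1+2\beta)k^2}{32\rho_*},$$

and $c_1>0$ by (A.1). The increments of $h_t^{1-2m}$ thus tend to $(2m-1)c_1$. Consequently,

$$\varphi_t\sim\tfrac14\big((2m-1)c_1t\big)^{-m/(2m-1)}.$$

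The step length is $|\omega_t+Z_t|/2\sim k\varphi_t$. By (A.11), the angular increment is asymptotic to $-k\varphi_t/\rho_*$. This proves (A.10). $\square$

### B. Proof of Theorem 1

***Proof:*** Feasibility and uniqueness at all times follow from Lemma 1. The set (A.9) is open and contains the rest states with $\rho_*<|p|<\rho_*+\varepsilon$.

Apply Lemma 3 with $m=1$. Summing the angular increments gives $\arg y(t)\sim-\Theta\log t$, where

$$\Theta=\frac{8}{(\kappa-1+2\beta)k}.$$

The angle is unbounded and its increments vanish, so $y(t)$ accumulates at every point of the circle of radius $\rho_*$. The claims follow because $p(t)-y(t)\to0$ and $\bar p(t)=y(t+1)$. The argument includes perturbed weights.

Now suppose that (1f) is initially redundant. Fix $\rho\in(4,4+\varepsilon)$ and take

$$y(0)=\rho,\qquad v(0)=\tfrac\rho8-1+\mathrm i\big(\tfrac\rho4-1\big).$$

Then $|v(0)|<1$, and (A.7) vanishes at $z=0$. Hence $(y(1),v(1))=(\rho,0)$, which satisfies (A.9).

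The minimizer of a strictly convex objective over a fixed compact convex set depends continuously on the data. All nearby initial states therefore also enter (A.9). By (2), $\hat J(1)$ is the cost of the braking plan, so Lemma 3 applies from time $1$. $\square$

### C. Proof of Theorem 2

***Proof:*** (a) The run is bounded, and

$$x(t+1)-x(t)=f(x(t),u(t))-f(\bar x(t),\bar u(t))+\bar x(t)-x(t).$$

Hence $\|p(t+1)-p(t)\|\le C_1\|e(t)\|$ for a constant $C_1$. For $T>T_0$, the Cauchy–Schwarz inequality gives

$$L(T)\le L(T_0)+C_1\sqrt T\Big(\sum_{t\ge T_0}\|e(t)\|^2\Big)^{1/2}.$$

The series converges by (3). Divide by $\sqrt T$, let $T\to\infty$, and then let $T_0\to\infty$.

(b) Uniqueness follows from Lemma 1. For the stated $m$, one has $m/(2m-1)=1-\psi$. Summing (A.10) gives $L(T)\sim c_2T^\psi/\psi$. $\square$

### D. Proof of Theorem 3

**Lemma 4 (Accumulation points are blocked).** Under the hypotheses of Theorem 3, let $t_n\to\infty$ and $p(t_n)\to q$. Suppose that the centers and radii of $P(t_n)$ converge to those of a ball $P$. Then $q$ is blocked in $F\cap P$.

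***Proof:*** Clearly $q\in F\cap P$. Since $e(t)\to0$, the states $\bar x(t_n)$ and $x(t_n)$ tend to $\sigma_x(q)$, and $u(t_n)\to\sigma_u(q)$. By continuity, $x(t_n+1)\to\sigma_x(q)$.

Suppose that $q$ is free, with direction $d$. Put $q'=q+sd$ for a small $s>0$. Construct a candidate for (1) at time $t_n$ as follows. Keep all nominal variables and the shared input. From $x_1=x(t_n+1)$, use the transfer of Definition 1 to $\sigma_x(q')$, and then remain at rest. This fits into the horizon because $N_c\ge\nu+1$.

For fixed $s$, the contingency parts of these candidates converge as $n\to\infty$. The limit plan rests for one step and then performs the transfer from $\sigma_x(q)$. For sufficiently small $s$, it has three properties.

1. Its states and inputs are within $O(s)$ of $(\sigma_x(q),\sigma_u(q))$. By Assumption 1, they lie in the interiors of $\mathcal X$ and $\mathcal U$, and (1e) holds strictly.
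2. Its positions with index $k\ge2$ have the form $q+\theta sd+o(s)$ with $\theta>0$. By Definition 2, they lie in $\operatorname{int}F\cap\operatorname{int}P$.
3. Each of its stage costs is $o(s)$. Its contingency cost is therefore
$$\|q-p^{\rm ref}\|^2+2s\langle q-p^{\rm ref},d\rangle+o(s)<\|q-p^{\rm ref}\|^2.$$

Fix such an $s$. The positions with index $0$ and $1$ are those of the selected plan, so they satisfy (1d). Moreover,

$$\hat J(t_n)\ge V^{\rm c}(\bar x(t_n))\to\|q-p^{\rm ref}\|^2.$$

Properties 1–3 thus make the candidate feasible for large $n$. Its objective is smaller than the selected one by an amount tending to

$$\gamma\big(\|q-p^{\rm ref}\|^2-\|q'-p^{\rm ref}\|^2\big)>0.$$

This contradicts optimality. It also contradicts an optimality gap that tends to zero. $\square$

**Lemma 5 (Finitely many blocked points).** Let Assumption 2 hold. Let $K=F$, or let $K=F\cap P$ for a ball $P$ whose interior meets $F$. Then $K$ has finitely many blocked points. If $F$ is convex, the only blocked point is the point of $K$ nearest to $p^{\rm ref}$.

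***Proof:*** **Case (a).** The set $K$ is convex with nonempty interior. If $q$ is not the nearest point, then some interior point is strictly closer to $p^{\rm ref}$. The direction towards that point shows that $q$ is free.

**Case (b).** Take the lines and circles of Assumption 2, without repetitions. If $K=F\cap P$, add $\partial P$. It differs from the other circles because its open disc meets $F$. These curves cover $\partial K$.

Discard the following finitely many points:

- $p^{\rm ref}$;
- all intersection points of two curves;
- on each curve other than a circle centered at $p^{\rm ref}$, the at most two points $q$ where $q-p^{\rm ref}$ is normal to the curve.

Let $q\in K$ be any remaining point. If $q\in\operatorname{int}K$, the direction towards $p^{\rm ref}$ shows that it is free.

Otherwise, $q$ lies on exactly one curve. This curve divides a small disc around $q$ into two open sides, neither of which meets $\partial K$. At least one side lies in $\operatorname{int}K$. Indeed, if the curve is $\partial P$, then $q\in\operatorname{int}F$ and the inner side qualifies. For any other curve, $K$ coincides with $F$ near $q$, and $F$ is the closure of its interior.

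If the curve is not a circle centered at $p^{\rm ref}$, one of its tangent directions has negative inner product with $q-p^{\rm ref}$. Tilting it slightly towards a side in $\operatorname{int}K$ shows that $q$ is free.

If the curve is a circle centered at $p^{\rm ref}$, it must be $\partial P$, because $p^{\rm ref}\in F$. The direction towards the center then shows that $q$ is free. $\square$

***Proof of Theorem 3:*** The run is bounded and $e(t)\to0$. Uniform continuity of $f$ on compact sets gives $p(t+1)-p(t)\to0$. A bounded sequence with vanishing increments and finitely many accumulation points converges. It therefore suffices to show that the set $\Omega$ of accumulation points of $p(t)$ is finite.

**Finitely many shifts.** Eventually $P(t)=P$, and the interior of $P$ meets $F$ by Assumption 1(3). By Lemma 4, every point of $\Omega$ is blocked in $F\cap P$. Lemma 5 gives finiteness and statement (ii).

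**Infinitely many shifts.** Let $\Omega_0\ne\emptyset$ be the set of accumulation points of $p(t)$ along the times at which a shift takes effect. Along a sequence of such times with $p(t_n)\to q$, the balls $P(t_n)=G(x(t_n))$ converge to $G(\sigma_x(q))$. This ball contains $q$ in its interior. Being blocked is a local property, so Lemma 4 shows that $q$ is blocked in $F$. By Lemma 5, $\Omega_0$ is finite.

Now let $q\in\Omega$ be arbitrary, with $p(t_n)\to q$. Let $\tau_n\le t_n$ be the most recent shift time, so that $\tau_n\to\infty$. Along a subsequence, $p(\tau_n)\to q_0\in\Omega_0$, and hence

$$P(t_n)=G(x(\tau_n))\to G(\sigma_x(q_0)).$$

By Lemma 4, $q$ is blocked in one of the finitely many sets $F\cap G(\sigma_x(q_0))$ with $q_0\in\Omega_0$. By Lemma 5, $\Omega$ is finite. The limit $p_\infty$ belongs to $\Omega_0$, which gives statement (i).

In both cases, convergence of the states and inputs follows from $e(t)\to0$ and the continuity of $\sigma_x$ and $\sigma_u$. $\square$

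### E. Proofs of Corollaries 1 and 2

***Proof of Corollary 1:*** A single agent shifts at every step, and $F=\mathbb C$ is convex. Theorem 3(i) applies for $N_c\ge\nu+1$, and Theorem 1 applies for $N_c=\nu$. $\square$

***Proof of Corollary 2:*** By Theorem 3(i), the agent shifts only finitely often. Every common shift is a shift of this agent. $\square$

### F. Proof of Theorem 4

***Proof:*** **Geometry.** Write $\mathbb R^3=\mathbb C\times\mathbb R$, and let $n=(0,1)$ and $r=0.2$. The obstacle has center $3n$ and radius $0.8$, so $F=\{p:\|p-3n\|\ge1\}$.

Agent 2 rests at its reference $1.5n$, with its generated safe set and a zero cost bound. By (1f), it never moves. Agent 1 has reference $0$. Its initial safe set is generated by the rest state at $4.2n$, so $P=\mathbb B(4.2n,1)$. The two safe sets have radius $1.2$ and centers at distance $2.7$, so they are disjoint.

A point $p\in F\cap P$ of height $h$ satisfies

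$$6h-8\le\|p\|^2\le8.4h-16.64.$$

Hence $h\ge3.6$ and $\|p\|^2\ge13.6$. Equality holds on the circle $q(\vartheta)=(0.8e^{\mathrm i\vartheta},3.6)$.

Every point of this circle has distance $\sqrt{5.05}<2.4$ from agent 2. While agent 1 stays close to the circle, the generated safe sets overlap, and $P$ remains frozen.

The vectors $q(\vartheta)-3n$ and $q(\vartheta)-4.2n$ have unit length and heights $0.6$ and $-0.6$. Expanding the squared distances to the two centers gives

$$q(\vartheta)+an+\Delta\in F\cap P\qquad\text{if }0\le a\le\tfrac1{12},\ \|\Delta\|\le\tfrac a2.\tag{F.1}$$

**Trajectory.** Start the clock at a sufficiently large $t_0$. Put

$$q_t=q(\log t),\quad y_t=q_t+\frac nt,\quad p(t)=\frac{y_{t-1}+y_t}2,\quad v(t)=y_t-y_{t-1},\quad u(t)=v(t+1)-v(t).$$

This sequence satisfies (4). Applying (F.1) at the mean of the angles $\log(t-1)$ and $\log t$, with $a\asymp1/t$ and $\Delta=O(t^{-2})$, gives $p(t)\in F\cap P$. The positions accumulate on the whole circle.

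**Contingency plans.** A plan is determined by its points $y^{\rm c}_k=p_k+v_k/2$. At time $t$, choose

$$y^{\rm c}_0=y_t,\qquad y^{\rm c}_1=y_{t+1},\qquad y^{\rm c}_2=q_t+an,\qquad y^{\rm c}_k=q_t\quad(k\ge3).$$

This plan starts with $u(t)$ and is at rest at $q_t$ from step $4$ on. Its first stage cost $\ell_t$ does not depend on $a$, and $\ell_t\asymp t^{-2}$. Hence $B_t:=\sum_{\tau\ge t}\ell_\tau\asymp1/t$.

The sum of all stage costs of the plan is a quadratic polynomial in $a$, of the form

$$\big(\tfrac12w_p+2w_v+6w_u\big)a^2+O(a/t)+O(t^{-2}).$$

By the intermediate value theorem, it equals $B_t$ for some $a=a_t\asymp t^{-1/2}$.

With this choice, $p_2=q_t+\frac12a_tn+O(1/t)$ and $p_3=q_t+\frac12a_tn$. Both lie in $F\cap P$ by (F.1). All velocities, inputs and differences of planned positions are $o(1)$, so (1b)–(1e) hold for large $t_0$.

Set $\hat J(t_0)=13.6+B_{t_0}$. Since $B_{t+1}=B_t-\ell_t$, update (2) gives $J^{\rm c}(t)=\hat J(t)=13.6+B_t$ at all times. Thus (1f) holds.

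**Optimality.** The states $x(t)$ are distinct and accumulate only at rest states on the circle. Also, $u(t)\to0$. Define $\pi(x(t))=u(t)$, and let $\pi=0$ at those rest states. This map is continuous on a closed set, so Tietze's theorem extends it continuously to the state space.

Take $N_n=1$ and the nominal cost $\|u^{\rm n}_0-\pi(x(t))\|^2$. The constructed plans have zero nominal cost and attain the least possible offset cost $13.6$. They are therefore global minimizers of (1). $\square$
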